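\documentclass[a4paper,10pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}

\title{A One-Step Convergence Proof of Adaptive Markov Chain Monte Carlo for Auxiliary Variable Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive auxiliary variable methods, such as adaptive parallel tempering, tune their proposal and auxiliary distributions as they run.
Araki and Ikeda (2012) showed that they converge to the target under simultaneous uniform ergodicity and diminishing adaptation.
The existing proofs of such results compare the algorithm with a frozen version of itself over a window of many steps, by a coupling or a telescoping sum.
In this paper, we prove the theorem in a few lines by examining a single transition.
The point is that the limiting error of the distribution obtained by looking $k$ steps ahead with the current kernel does not depend on $k$.
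We apply the same observation to the version with a drift condition, to the weak and strong laws of large numbers, and to parallel tempering.
All proofs are self-contained.
\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) methods often mix slowly when the target distribution has several modes.
Auxiliary variable methods (AVMs), of which parallel tempering (PT) is the best known (Geyer 1991; Hukushima and Nemoto 1996), respond by sampling a larger distribution that has the target as a marginal.
Their efficiency depends on parameters that are hard to choose in advance.

Following the adaptive MCMC of Haario et al.\ (2001), Araki and Ikeda (2012) let an AVM learn these parameters from its own output.
Their main theorem says that the samples converge in law to the target if the kernels mix uniformly on the target coordinate and the adaptation diminishes.
The parameters and the joint stationary distribution need not converge.
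Pompe et al.\ (2020) later gave related results for this class of algorithms.

Two kinds of proof are in use for such theorems.
Roberts and Rosenthal (2007) showed that $N$ successive adaptations are all small with high probability, constructed a second chain whose parameter is frozen for $N$ steps, and coupled it to the adaptive chain.
Araki and Ikeda (2012) quoted this construction, and Atchad\'e and Fort (2010), Brown and Rosenthal (2024) and Chotard (2026) extended it.
Andrieu and Moulines (2006), Andrieu and Atchad\'e (2007) and Fort et al.\ (2011) argued analytically, bounding the error by a sum of perturbation terms along the run.
This avoids the second chain, but the errors must still be tracked and added over many steps.

In this paper, we give a proof that involves only the times $n$ and $n+1$.
Let $e_k$ be the limiting error of the distribution obtained by applying the current kernel $k$ times to the current state.
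One conditional expectation shows that $e_k=e_{k+1}$.
The mixing assumption says that some $e_N$ is small, and the conclusion to be proved is $e_0=0$.

The closest earlier argument is that of Andrieu and Moulines (2006, Propositions 3 and 4), who worked under drift and Lipschitz conditions; see also Andrieu and Atchad\'e (2007).
Our one-step inequality corresponds to a single term of their telescoping sums, and we do not claim it as new.
The simplification is to let $n\to\infty$ in that term at once, which turns it into an identity and removes the window and the sum.
The same step also proves the laws of large numbers, which are usually treated with separate tools.

Section 2 recalls the adaptive PT algorithm and Section 3 gives the general setting.
Section 4 states the four convergence theorems of Araki and Ikeda (2012), with their numbering, and Section 5 concludes.
The complete proof of the main theorem is Appendix A, which uses only the definitions in Sections 3 and 4.
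The other appendices treat the three companion theorems.

\section{Adaptive PT Algorithm}

Let the target have density $\pi$ with support $S\subset\mathbb R^p$.
The tempered densities on $S$ are $\pi_t\propto\pi^t r^{1-t}$, where $r$ is a constant or a reference density.
The PT algorithm keeps samples $x_1,\dots,x_L$ at inverse temperatures $t_1=1,t_2,\dots,t_L$.
With probability $\alpha_r>0$, each $x_l$ makes an independent Metropolis move for $\pi_{t_l}$ with a symmetric proposal density $q_{\gamma_l}$.
Otherwise a neighboring pair, if there is one, is picked at random and exchanged with probability
\begin{equation}\label{eq:swap}
\min\left(1,\frac{\pi_{t_l}(x_{l+1})\,\pi_{t_{l+1}}(x_l)}{\pi_{t_l}(x_l)\,\pi_{t_{l+1}}(x_{l+1})}\right).
\end{equation}
Both moves preserve $\prod_l\pi_{t_l}$, whose first marginal is $\pi$.

Araki and Ikeda (2012) added three learning rules, of which we need only the following features.
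At time $n$, each $\log t_l$ with $l\ge2$ changes by at most $a_n^l$, where $a_n^l\to0$ almost surely.
A proposal variance $\gamma_{lj}$, when updated, changes by $b_n\{(x_{lj}-\bar x_{lj})^2-\gamma_{lj}\}$, where $b_n\to0$ and $\bar x_{lj}$ is a running weighted mean of the samples.
The number $L$ can only decrease.

We make explicit two conventions that are tacit in their analysis.
The parameters are kept in their ranges, for instance by truncating the updates, so that $t_l\in(0,1]$ and $\gamma_l\in\Gamma^p$ for a compact interval $\Gamma$.
The function $r$ is continuous and positive on $S$.

\section{Generalization to Auxiliary Variable Methods}

Let $\mathcal X$ and $\mathcal Y$ be measurable spaces, and write $z=(x,y)$ for a point of $\mathcal Z=\mathcal X\times\mathcal Y$.
An AVM for a distribution $\pi$ on $\mathcal X$ is a family of Markov kernels $P_\theta(z,dz')$ on $\mathcal Z$, jointly measurable in $(\theta,z)\in\Theta\times\mathcal Z$.
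Each $P_\theta$ has a stationary distribution $\pi_\lambda$, $\lambda=\lambda(\theta)$, whose marginal on $\mathcal X$ is $\pi$.
For PT, $x=x_1$ and $y$ consists of the other samples.

An adaptive MCMC for this AVM is a process $(z^{(n)},\theta^{(n)})$, adapted to a filtration $(\mathcal F_n)$, in which $z^{(n+1)}$ has conditional law $P_{\theta^{(n)}}(z^{(n)},\cdot)$ given $\mathcal F_n$.
The rule that updates the parameter is arbitrary.
We abbreviate $P_n=P_{\theta^{(n)}}$, write $P_n^k$ for its $k$th power ($P_n^0$ is the identity), and put $Pf(z)=\int P(z,dz')f(z')$.
Since $\theta^{(n)}$ is $\mathcal F_n$-measurable, the sampling rule gives
\begin{equation}\label{eq:step}
E\big[P_n^kf(z^{(n+1)})\,\big|\,\mathcal F_n\big]=P_n^{k+1}f(z^{(n)})
\end{equation}
for bounded measurable $f$ and $k\ge0$.

For probability measures, $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|=\sup_{0\le f\le1}|\mu(f)-\nu(f)|$.
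The size of the $n$th adaptation is the random variable
\[
D_n=\sup_{z\in\mathcal Z}\|P_{n+1}(z,\cdot)-P_n(z,\cdot)\|\in[0,1].
\]

\section{Convergence Theorem}

Let $A^{(n)}$ be the law of $x^{(n)}$.
The algorithm is called ergodic if $\|A^{(n)}-\pi\|\to0$ for all initial values.
The initial values are arbitrary but fixed in what follows.
The main theorem is this.

\begin{theorem}[Araki and Ikeda 2012]\label{th:main}
An adaptive MCMC for an AVM is ergodic under the two conditions below.
\begin{description}
\item[(a) Simultaneous uniform ergodicity]
For each $\varepsilon>0$ there is an $N$ such that
$\|P_\theta^N(z,\cdot\times\mathcal Y)-\pi\|\le\varepsilon$ for all $z\in\mathcal Z$ and $\theta\in\Theta$.
\item[(b) Diminishing adaptation]
$D_n\to0$ in probability.
\end{description}
\end{theorem}
\begin{proof}
Given in Appendix \ref{app:main}.
\end{proof}

The proof uses the look-ahead distributions on $\mathcal X$ and their limiting errors,
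\begin{equation}\label{eq:def}
A_k^{(n)}(B)=E\big[P_n^k(z^{(n)},B\times\mathcal Y)\big],
\qquad
e_k=\limsup_{n\to\infty}\|A_k^{(n)}-\pi\|.
\end{equation}
As $A_0^{(n)}=A^{(n)}$, ergodicity means $e_0=0$.
We show that condition (b) by itself implies
\begin{equation}\label{eq:const}
e_0=e_1=e_2=\cdots.
\end{equation}
Under (b), therefore, the algorithm is ergodic if and only if $\inf_ke_k=0$.
This needs neither the stationary distributions $\pi_\lambda$ nor the regularity of the state space that is used to construct measurable couplings.

Condition (a) is one way to obtain $\inf_ke_k=0$. Another is the following.
\begin{description}
\item[(a')] There are a measurable set $C\subset\mathcal Z$, a measurable $V:\mathcal Z\to[1,\infty)$ and constants $\delta>0$, $\tau<1$, $b<\infty$ such that, for every $\theta$,
\begin{description}
\item[(i)] $P_\theta(z,\cdot)\ge\delta\nu_\theta$ for all $z\in C$, where $\nu_\theta$ is a probability measure with $\nu_\theta(C)=1$;
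\item[(ii)] $P_\theta V\le\tau V+b\mathbf 1_C$.
\end{description}
\end{description}

\begin{theorem}\label{th:drift}
Conditions (a'), (b) and $E[V(z^{(0)})]<\infty$ imply ergodicity.
\end{theorem}
\begin{proof}
Given in Appendix \ref{app:drift}.
\end{proof}

The original statement also assumes $\sup_CV<\infty$, which we do not use.

Replacing the expectation in Eq.~(\ref{eq:def}) by a time average gives the law of large numbers.
For a single kernel, this way of proving it goes back to Breiman (1960).

\begin{theorem}[Law of large numbers]\label{th:lln}
Assume (a), and let $g:\mathcal X\to\mathbb R$ be bounded and measurable.
If (b) holds, then
\[
\frac1n\sum_{i=1}^ng(x^{(i)})\to\pi(g)\quad\mbox{in probability}.
\]
If instead $n^{-1}\sum_{i<n}D_i\to0$ almost surely, the convergence is almost sure.
\end{theorem}
\begin{proof}
Given in Appendix \ref{app:lln}.
\end{proof}

Araki and Ikeda (2012) stated the weak law.
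Laitinen and Vihola (2024) proved the strong law under the same condition on $D_n$, for kernels with a common stationary distribution and a uniform geometric rate.
They used bounded solutions of the Poisson equation $h-Ph=g-\pi(g)$.
Such solutions may not exist here, because (a) concerns only a marginal.
For example, let $\mathcal X=\{0,1\}$ and $\mathcal Y=\{1,2,\dots,\infty\}$, and let $P$ set $y'=y+1$ and draw $x'=1$ with probability $1/2+1/y'$.
With $\pi$ uniform and $g(x)=x$, we have $P^kg-\pi(g)=1/(y+k)$ for $k\ge1$.
Thus (a) holds, but the partial sums over $k$ are unbounded, which rules out a bounded $h$.

Finally, the result for PT follows directly from Theorems \ref{th:main} and \ref{th:lln}, with no drift function.

\begin{theorem}\label{th:pt}
Suppose that
\begin{description}
\item[(s1)] $S$ is compact, and $\pi$ is continuous and positive on $S$;
\item[(s2)] $q_\gamma(x,x')$ is continuous and positive on $S^2\times\Gamma^p$.
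\end{description}
Then the adaptive PT algorithm of Section 2 is ergodic, and it obeys the strong law for bounded measurable functions.
\end{theorem}
\begin{proof}
Given in Appendix \ref{app:pt}.
\end{proof}

\section{Conclusions}

Under diminishing adaptation, looking ahead with the current kernel does not change the limiting error of an adaptive sampler.
We derived this from a single transition, and the convergence theorem for adaptive AVMs followed at once.
The same observation gave the version with a drift condition and the laws of large numbers, with no coupling and no Poisson equation.

\section*{Appendix}
\appendix

\section{Proof of Theorem \ref{th:main}}\label{app:main}

Let $f$ be measurable with $0\le f\le1$.
Induction on $k$, with the identity $P^{k+1}-Q^{k+1}=P(P^k-Q^k)+(P-Q)Q^k$, gives
\begin{equation}\label{eq:power}
|P_{n+1}^kf-P_n^kf|\le kD_n\quad\mbox{on }\mathcal Z.
\end{equation}
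For $f=\mathbf 1_{B\times\mathcal Y}$, Eqs.~(\ref{eq:def}) and (\ref{eq:step}) read
\[
A_k^{(n+1)}(B)=E\big[P_{n+1}^kf(z^{(n+1)})\big],
\qquad
A_{k+1}^{(n)}(B)=E\big[P_n^kf(z^{(n+1)})\big].
\]
Hence $\|A_k^{(n+1)}-A_{k+1}^{(n)}\|\le kE[D_n]$, which tends to zero by (b), since $D_n\le1$.
So $e_k=e_{k+1}$ for every $k$, which is Eq.~(\ref{eq:const}).
For any $\varepsilon>0$, condition (a) now gives $e_0=e_N\le\varepsilon$. \qed

\section{Proof of Theorem \ref{th:drift}}\label{app:drift}

By Eq.~(\ref{eq:const}), it suffices to show $\inf_ke_k=0$.
This requires a mixing bound for one kernel with constants free of $\theta$.
Such bounds are classical. We include a proof, whose contraction step is due to Hairer and Mattingly (2011).

We may assume $\tau,\delta\in(0,1)$ and $b>0$.
Fix $\theta$, write $P=P_\theta$ and $\nu=\nu_\theta$, and put $K=b/(1-\tau)$.
Then
\begin{equation}\label{eq:moments}
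P^kV\le\tau^kV+K,\qquad
E[V(z^{(n)})]\le E[V(z^{(0)})]+K,\qquad
\pi_\lambda(V)\le K.
\end{equation}
The first two bounds follow by iterating (ii).
For the third, stationarity gives $\pi_\lambda(V\wedge s)\le\pi_\lambda((\tau^kV+K)\wedge s)$; let $k\to\infty$ and then $s\to\infty$.

Next, for all $k\ge0$ and all $z$,
\begin{equation}\label{eq:minor}
P^{k+1}(z,\cdot)\ge\delta^{k+1}\big(1-\tau^kV(z)\big)\,\nu .
\end{equation}
We use induction on $k$, the case $k=0$ being trivial because $V\ge1$.
If $z\in C$, repeated use of (i) and $\nu(C)=1$ gives $P^{k+1}(z,\cdot)\ge\delta^{k+1}\nu$.
If $z\notin C$, the induction hypothesis and $PV(z)\le\tau V(z)$ give $P^{k+1}(z,\cdot)\ge\delta^k(1-\tau^kV(z))\nu$.
This suffices, since the left side is nonnegative.

Put $R=4K/(1-\tau)$, choose $m\ge1$ with $\tau^{m-1}R\le1/2$, and set
\[
Q=P^m,\qquad \alpha=\frac{\delta^m}2,\qquad M=\frac{4K}\alpha,\qquad \rho=1-\frac{2K}{M+R}\in(0,1).
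\]
Then $QV\le\tau V+K$, and $Q(z,\cdot)\ge\alpha\nu$ whenever $V(z)\le R$, by Eq.~(\ref{eq:minor}).
Write $W=V(z)+V(z')$, and suppose that a bounded measurable $f$ satisfies $|f(z)-f(z')|\le M+W$ for all $z,z'$.
If $W>R$, integration against $Q(z,\cdot)\otimes Q(z',\cdot)$ gives
\[
|Qf(z)-Qf(z')|\le M+\tau W+2K\le M+W-2KW/R\le\rho(M+W).
\]
If $W\le R$, we first cancel the common part $\alpha\nu$ of the two measures and obtain
\[
|Qf(z)-Qf(z')|\le(1-\alpha)M+\tau W+2K\le M+W-2K\le\rho(M+W).
\]
Iterating from $f=\mathbf 1_{B\times\mathcal Y}$ and integrating $z'$ against $\pi_\lambda$ yields
\[
|P_\theta^{mj}(z,B\times\mathcal Y)-\pi(B)|\le\rho^j\big(M+V(z)+K\big).
\]
The constants do not depend on $\theta$ or $B$.
By Eq.~(\ref{eq:moments}), $e_{mj}\le\rho^j(M+2K+E[V(z^{(0)})])$, which tends to zero as $j\to\infty$. \qed

\section{Proof of Theorem \ref{th:lln}}\label{app:lln}

We may assume $0\le g\le1$, and we regard $g$ as a function on $\mathcal Z$.
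For fixed $k\ge0$, put
\[
G_k^{(n)}=\frac1n\sum_{i=1}^nP_i^kg(z^{(i)}),
\qquad
\xi_i=P_{i-1}^kg(z^{(i)})-P_{i-1}^{k+1}g(z^{(i-1)}).
\]
By Eq.~(\ref{eq:step}), the $\xi_i$ are martingale differences, and $|\xi_i|\le1$.
The martingale $\sum_{i\le n}\xi_i/i$ is bounded in $L^2$ and so converges almost surely.
Kronecker's lemma then gives $n^{-1}\sum_{i\le n}\xi_i\to0$ almost surely.
By Eq.~(\ref{eq:power}) and a shift of the summation index,
\[
|G_k^{(n)}-G_{k+1}^{(n)}|
\le\Big|\frac1n\sum_{i=1}^n\xi_i\Big|+\frac kn\sum_{i=0}^{n-1}D_i+\frac1n .
\]
The right side tends to zero in probability under (b), because $E[D_i]\to0$, and almost surely under the other hypothesis.
Hence $G_0^{(n)}-G_N^{(n)}\to0$ in the same sense for every $N$.
Given $\varepsilon>0$, condition (a) provides an $N$ with $|G_N^{(n)}-\pi(g)|\le\varepsilon$ for all $n$.
Since $G_0^{(n)}$ is the sample mean of $g$, both claims follow. \qed

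\section{Proof of Theorem \ref{th:pt}}\label{app:pt}

Let $L_0$ be the initial number of temperatures.
We keep the discarded samples as coordinates that no longer move, so that $\mathcal Z=S^{L_0}$ and $\theta$ consists of the $\gamma_l$, the $t_l$ and $L$.
The density of an accepted Metropolis move is
\[
w_{\gamma,t}(x,x')=q_\gamma(x,x')\min\big(1,\pi_t(x')/\pi_t(x)\big).
\]
It is continuous and positive on the compact set $S^2\times\Gamma^p\times[0,1]$, so it is uniformly continuous and at least some $w_0>0$.

We check (a) by a Doeblin bound, as in Araki and Ikeda (2012).
Let $|S|$ be the volume of $S$, so that $0<w_0|S|\le1$, and put $\eta=\alpha_r(w_0|S|)^{L_0}$.
Under $P_\theta$, the first $L$ coordinates form a Markov chain whose kernel dominates $\eta$ times the uniform distribution on $S^L$.
Each step therefore contracts total variation distances on $S^L$ by the factor $1-\eta$.
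The stationary distribution has first marginal $\pi$, so $\|P_\theta^N(z,\cdot\times\mathcal Y)-\pi\|\le(1-\eta)^N$.

It remains to bound $D_n$.
Two Metropolis kernels differ in total variation by at most $|S|\sup|w_{\gamma,t}-w_{\gamma',t'}|$, and two product kernels by at most the sum of the distances between their factors.
The exchange probability (\ref{eq:swap}) is uniformly continuous on $S^2\times[0,1]^2$.
For each $L$, it follows that $P_\theta(z,\cdot)$ is uniformly continuous in the $\gamma_l$ and $t_l$ in total variation, uniformly in $z$.

Along a run, $L$ is eventually constant.
The increments of $t_l$ are at most $a_n^l$, since $t_l\le1$.
Those of $\gamma_l$ are $O(b_n)$, since the samples, their running means and $\Gamma$ are bounded.
Thus $D_n\to0$ almost surely, and Theorems \ref{th:main} and \ref{th:lln} apply. \qed

\begin{thebibliography}{99}

\bibitem{AA} Andrieu, C., Atchad\'e, Y.F.: On the efficiency of adaptive MCMC algorithms. Electron. Commun. Probab. \textbf{12}, 336--349 (2007)

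\bibitem{AM} Andrieu, C., Moulines, \'E.: On the ergodicity properties of some adaptive MCMC algorithms. Ann. Appl. Probab. \textbf{16}, 1462--1505 (2006)

\bibitem{AI} Araki, T., Ikeda, K.: Adaptive Markov chain Monte Carlo for auxiliary variable method and its application to parallel tempering. arXiv:1207.3195 (2012)

\bibitem{AF} Atchad\'e, Y., Fort, G.: Limit theorems for some adaptive MCMC algorithms with subgeometric kernels. Bernoulli \textbf{16}, 116--154 (2010)

\bibitem{Br} Breiman, L.: The strong law of large numbers for a class of Markov chains. Ann. Math. Statist. \textbf{31}, 801--803 (1960)

\bibitem{BR} Brown, A., Rosenthal, J.S.: Weak convergence of adaptive Markov chain Monte Carlo. arXiv:2406.00820 (2024)

\bibitem{Ch} Chotard, A.: Ergodicity of an adaptive MCMC sampler under a probability bound. arXiv:2602.06568 (2026)

\bibitem{FMP} Fort, G., Moulines, E., Priouret, P.: Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. Ann. Statist. \textbf{39}, 3262--3289 (2011)

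\bibitem{Ge} Geyer, C.J.: Markov chain Monte Carlo maximum likelihood. In: Computing Science and Statistics: Proc. 23rd Symposium on the Interface, 156--163 (1991)

\bibitem{HST} Haario, H., Saksman, E., Tamminen, J.: An adaptive Metropolis algorithm. Bernoulli \textbf{7}, 223--242 (2001)

\bibitem{HM} Hairer, M., Mattingly, J.C.: Yet another look at Harris' ergodic theorem for Markov chains. In: Seminar on Stochastic Analysis, Random Fields and Applications VI, 109--117 (2011). arXiv:0810.2777

\bibitem{HN} Hukushima, K., Nemoto, K.: Exchange Monte Carlo method and application to spin glass simulations. J. Phys. Soc. Jpn. \textbf{65}, 1604--1608 (1996)

\bibitem{LV} Laitinen, P., Vihola, M.: An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903 (2024)

\bibitem{PHL} Pompe, E., Holmes, C., {\L}atuszy\'nski, K.: A framework for adaptive MCMC targeting multimodal distributions. Ann. Statist. \textbf{48}, 2930--2952 (2020)

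\bibitem{RR} Roberts, G.O., Rosenthal, J.S.: Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. J. Appl. Probab. \textbf{44}, 458--475 (2007)

\end{thebibliography}

\end{document}
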